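\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{times,natbib,amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title{Repulsion, Consistency and Extendibility of Coulomb Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}
Coulomb priors keep the locations of a mixture apart by giving them the eigenvalue law of a Hermite, Laguerre or Jacobi ensemble with repulsion exponent $\zeta$. They are not Kolmogorov consistent: removing a random location from the prior with $M+1$ components does not give the prior with $M$ components. We determine how far this defect can be repaired, for univariate locations, fixed hyperparameters and $M\to\infty$. Allow \emph{any} exchangeable law on $M+1$ locations, and consider the largest possible overlap (one minus the total variation distance) between its marginal and the Coulomb prior. For $\zeta<2$ this overlap stays away from both zero and one. For $\zeta\ge2$ it tends to zero and equals $M^{-\kappa^*+o(1)}$, where $\kappa^*=(\zeta-2)^2/(8\zeta)$ for $\zeta\le 6$ and $\kappa^*=1-4/\zeta$ for $\zeta\ge6$. The next Coulomb prior attains this exponent for $2\le\zeta\le6$ and fails to do so for $\zeta>6$, where we construct a law that attains it. We also find the exponent of the overlap between consecutive Coulomb priors for every $\zeta\ge2$, and deduce limits on birth-and-death samplers that target the prior.

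\section{Mixture models with Coulomb priors}\label{sec:intro}

A finite mixture describes heterogeneous data through $M$ components with locations $\theta_1,\dots,\theta_M$. When the locations are independent a priori, several components are often spent on one cluster. Repulsive priors \citep{PRD,QQP} discourage this, but their normalising constants are usually unknown, which is awkward when $M$ is random. \citet{CWD} avoid the difficulty with \emph{Coulomb priors},
\begin{equation}\label{eq:prior}
p_M(\theta)\propto\prod_{i=1}^M w(\theta_i)\prod_{i<j}|\theta_i-\theta_j|^\zeta,\qquad
w(\theta)=\begin{cases}
e^{-\zeta\theta^2/2},\ \theta\in\mathbb R&\text{Hermite,}\\
\theta^{\alpha_-}e^{-\zeta\theta/2},\ \theta>0&\text{Laguerre,}\\
\theta^{\alpha_-}(1-\theta)^{\alpha_+},\ 0<\theta<1&\text{Jacobi.}
\end{cases}
\end{equation}
Throughout, $\zeta>0$ and $\alpha_\pm>-1$ do not depend on $M$. In the Jacobi case those authors write $2\zeta$ for our $\zeta$.

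\citet{CWD} list the lack of sample-size consistency among the drawbacks of earlier repulsive priors. They note that \eqref{eq:prior} is not consistent either, and turn instead to large deviations and molecular chaos, which describe the empirical measure and marginals of fixed order. One may hope to strengthen this to an approximate consistency of the whole prior, since one location out of $M+1$ seems a small perturbation. Failing that, one may hope to replace $p_{M+1}$ by a better law. In this work we find how much can be achieved in either way.

Whether a finite exchangeable law can be extended is a classical question. \citet{DF} bound the distance from mixtures of product laws when a much longer extension exists, and \citet{KY} characterise exact extendibility by duality. Neither evaluates the distance from extendibility by one point for a law such as \eqref{eq:prior}. For repulsive priors, \citet{Duan} shows that conditioning infinitely many independent locations on non-adaptive separation radii degenerates. For the infinite log-gas, number rigidity \citep{CN} shows that a deletion inside a given window is detectable for every $\zeta$. Here the place of the deletion is unknown, and this creates a threshold.

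The closest work concerns characteristic polynomials. The likelihood ratio between consecutive priors is a weighted integral of $\prod_i|y-\theta_i|^\zeta$ over $y$. For the circular ensemble, \citet{LN} prove that such integrals converge to Gaussian multiplicative chaos in the subcritical phase, which here means $\zeta<2$, and \citet{CMNN} obtain precise joint moments. A threshold at $\zeta=2$ for consecutive priors is therefore to be expected. It is the analogue of the threshold for detecting a path planted in a tree \citep{ACHZ}. Our contributions are a bound valid for \emph{every} exchangeable extension, the extension that attains it, and the exact exponents, including the effect of the edges of the spectrum. We are not aware of earlier results on these questions.

Section~\ref{sec:results} states the results. Section~\ref{sec:potential} collects estimates on the potential of the gas, and Section~\ref{sec:bounds} derives the theorems from them. Section~\ref{sec:bd} treats birth-and-death moves, and Section~\ref{sec:disc} concludes. The lemmas are proved in Appendix~\ref{app}.

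\section{Consistency and Extendibility}\label{sec:results}

The \emph{overlap} of two probability measures is
\[
\cO(p,q)=\inf_A\{p(A^c)+q(A)\}=1-d_{\rm TV}(p,q).
\]
For an exchangeable law $q$ on $\mathbb R^{M+1}$, let $q^\downarrow$ be the law of its first $M$ coordinates. Define
\[
\cC_M=\cO(p_M,p_{M+1}^\downarrow),\qquad \cC_M^*=\sup_{q\ \rm exchangeable}\cO(p_M,q^\downarrow).
\]
Thus $\cC_M\le\cC_M^*$, and a consistent family would have $\cC_M=1$.

\begin{theorem}\label{thm:main}
For each of the three families \eqref{eq:prior}, the following hold as $M\to\infty$.
\begin{enumerate}
\item[(i)] If $0<\zeta<2$, then $0<\liminf\cC_M\le\limsup\cC_M^*<1$.
\item[(ii)] If $\zeta\ge2$, then $\cC_M^*\to0$ and $\cC_M^*=M^{-\kappa^*+o(1)}$, where
\[
\kappa^*=\frac{(\zeta-2)^2}{8\zeta}\quad\text{for }2\le\zeta\le6,\qquad
\kappa^*=1-\frac4\zeta\quad\text{for }\zeta\ge6 .
\]
\end{enumerate}
\end{theorem}

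\begin{theorem}\label{thm:next}
Let $\zeta\ge2$. Then $\cC_M=M^{-\kappa+o(1)}$. For the Jacobi family, $\kappa=(\zeta-2)^2/(8\zeta)$. For the Hermite and Laguerre families,
\[
\kappa=\begin{cases}
(\zeta-2)^2/(8\zeta),&2\le\zeta\le12+2\sqrt{37},\\
\frac52+\frac12\sqrt{1-24/\zeta},&12+2\sqrt{37}\le\zeta\le12+3\sqrt{17},\\
(\zeta+3)^2/(12\zeta),&\zeta\ge12+3\sqrt{17}.
\end{cases}
\]
\end{theorem}

The three regimes correspond to a removed location in the bulk, at an intermediate distance from the edge, and at the edge of the spectrum.

We have $\kappa=\kappa^*$ for $2\le\zeta\le6$ and $\kappa>\kappa^*$ for $\zeta>6$. In the latter range the optimal exponent is attained by an equally weighted mixture of \emph{anchored} priors
\begin{equation}\label{eq:anchor}
q_\xi(\theta)\propto p_{M+1}(\theta)\prod_{i=1}^{M+1}|\theta_i-\xi|^{-\zeta},\qquad \im\xi>0 .
\end{equation}
The anchor $\xi$ is an attracting charge, which gathers one extra particle beneath it. The anchors lie over the bulk. Their height and their distance from each other are of the order of $M^{4/(\zeta-2)}$ particle spacings.

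\section{The Potential of a Coulomb Gas}\label{sec:potential}

We write $a\lesssim b$ if $a\le Cb$ with $C$ independent of $M$, and $a\asymp b$ if also $b\lesssim a$. Expectations refer to $p_M$, and $M$ is large.

\paragraph{Scaling}
We use the following affine coordinate $x$ for both $p_M$ and $p_{M+1}$. The weight becomes proportional to $\omega(x)e^{-\zeta MV(x)}$ on $\mathbb X$, where $\omega(x)=|1+x|^{\alpha_-}|1-x|^{\alpha_+}$.
\begin{center}
\begin{tabular}{l|ccccc}
&$\theta$&$\mathbb X$&$V(x)$&$\sigma(x)$&soft edges\\\hline
Hermite&$\sqrt{2M}\,x$&$\mathbb R$&$x^2$&$1/2$&$\pm1$\\
Laguerre&$2M(1+x)$&$(-1,\infty)$&$x$&$1+x$&$+1$\\
Jacobi&$(1+x)/2$&$(-1,1)$&$0$&$1-x^2$&none
\end{tabular}
\end{center}
An edge $\pm1$ that is not soft is called hard, and we set $\alpha_\pm=0$ at a soft edge. The empirical measure converges weakly in probability to $d\mu=\sqrt{1-x^2}\,dx/(\pi\sigma(x))$ on $[-1,1]$. This is classical and also follows from \eqref{eq:local} below. Put
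\[
R=\sqrt{z^2-1}\sim z,\qquad g=-R/\sigma,\qquad U(z)=\int\log|z-x|\,d\mu(x).
\]
Then $G(z):=\int(z-x)^{-1}d\mu=V'(z)+g(z)$, and $U=V+c_V$ on $[-1,1]$ for a constant $c_V$. The centred potential of a configuration is
\[
h(z)=\zeta\Big(\sum_{i=1}^M\log|z-x_i|-MU(z)\Big).
\]
Let $\Omega_u=\{z:\im z>0,\ |\re z|\le1+u\im z\}$ and $N(z)=M|g(z)|\im z$. We call $z$ \emph{admissible} if $z\in\Omega_1$, $|z|\lesssim1$ and $N(z)\gtrsim1$.

\begin{lemma}\label{lem:gauss}
Let $m=(1-\zeta/2)\log|g|-\log\omega$. For fixed $n$, uniformly over admissible $z_1,\dots,z_n$ and bounded real $t_1,\dots,t_n$,
\[
\log\E\exp\sum_jt_jh(z_j)=\sum_jt_jm(z_j)-\frac\zeta2\sum_{j,l}t_jt_l\log|z_j-\bar z_l|+O\Big(\sum_j|t_j|\Big).
\]
\end{lemma}
\noindent\textit{Proof}: see Appendix~\ref{app:gauss}.

\medskip
The proof uses the loop equation method of \citet{Joh}, with a local law in the manner of \citet{BMP}. \citet{BLZ} prove such an estimate at mesoscopic heights for analytic potentials on the line. We need it at microscopic heights and near both kinds of edge, so we give a complete argument.

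\paragraph{Cells and blocks}
Divide $[-1,1]$ into consecutive \emph{cells} $I_1,\dots,I_M$ of $\mu$-mass $1/M$, with midpoints $y_k$ and lengths $\ell_k$. Put $z_k^d=y_k+\ii d\ell_k$ and $z_k=z_k^1$. Suppose $I_k$ is the $j$th cell from the nearest edge. Then $\ell_k\asymp M^{-2/3}j^{-1/3}$ if that edge is soft, and $\ell_k\asymp jM^{-2}$ if it is hard. In both cases $y_k$ is at distance $\asymp j\ell_k$ from the edge, and $N(y+\ii\ell_k)\asymp1$ for $y\in I_k$.

A \emph{block} is a set $B$ of $L$ consecutive indices on which $j\asymp L$. Grouping $j$ dyadically partitions the indices into $O(\log M)$ blocks. We also use the central block $B_0=\{k:M/4\le k\le3M/4\}$. In a block all $\ell_k$ are comparable to a number $\ell\lesssim1/L$. For $k,k'\in B$ and $1\le d,d'\le L$, the points $z_k^d$ are admissible and
\[
m(z_k^d)=m_B+O(1),\qquad |z_k^d-\bar z_{k'}^{d'}|\asymp\ell\,(|k-k'|+d+d'),
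\]
where $m_B$ depends only on the block. We consider two fields.
\begin{itemize}
\item The \emph{free field} on a block is $H_d(k)=h(z_k^d)-m_B$. Here we choose $D\asymp1/\ell$ with $D\ge L$.
\item The \emph{anchored field} on a block with $L\asymp M$ depends on an integer $D\le L$. Cut $B$ into runs of between $D$ and $2D$ indices, and choose an index $k_0$ in each run. For $k$ in that run put $\xi(k)=z_{k_0}^D$ and $H_d(k)=h(z_k^d)-h(\xi(k))$.
\end{itemize}
For either field, and $1\le d_j\le\min(L,D)$, Lemma~\ref{lem:gauss} gives
\begin{equation}\label{eq:field}
\E\exp\sum_jt_jH_{d_j}(k_j)\asymp\prod_{j,l}\left(\frac{|k_j-k_l|+D}{|k_j-k_l|+d_j+d_l}\right)^{\zeta t_jt_l/2}.
\end{equation}

\paragraph{The likelihood ratio}
Let
\[
W(y)=\omega(y)e^{-\zeta M(V(y)+c_V)}\prod_{i=1}^M|y-x_i|^\zeta,\qquad Z=\frac{\int_{\mathbb X}W}{\E\int_{\mathbb X}W}.
\]
Then $Z=dp_{M+1}^\downarrow/dp_M$, so $\cC_M=\E\min(1,Z)$.

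To cover $\mathbb X$, add \emph{outer cells} of length $M^{-2/3}$ beyond each soft edge, up to a large constant distance, and call the remaining set $I_\infty$. For $I=I_k$ put $\eta_I=\ell_k$ and $\delta_I=1$. For the $j$th outer cell put $\eta_I=jM^{-2/3}$ and $\delta_I=e^{-cj^{3/2}}$, with $c>0$ small.

\begin{lemma}\label{lem:line}
The following hold for every configuration.
\begin{enumerate}
\item[(a)] $W(y)\lesssim\delta_I\omega(y)e^{h(y+\ii\eta_I)}$ for $y$ in any cell $I$, and $\int_{I_\infty}W\le e^{-M}e^{h(\ii)}$.
\item[(b)] For a block $B$, an admissible $\xi$ and $\chi\in\{0,\zeta\}$,
\[
\int_{-1}^1\frac{W(y)}{|y-\xi|^{\chi}}\,dy\gtrsim\sum_{k\in B}\frac{\ell_k\,\omega(z_k)\,e^{h(z_k)}}{|z_k-\bar\xi|^{\chi}}.
\]
\end{enumerate}
\end{lemma}
\noindent\textit{Proof}: see Appendix~\ref{app:line}.

\begin{lemma}\label{lem:moments}
Let $Z_I=\int_IW/\E\int_{\mathbb X} W$, and let $n_k$ be the number of particles in $I_k$.
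\begin{enumerate}
\item[(a)] $\E\int_{\mathbb X} W\asymp M^{\zeta/2}$ and $\E Z_{I_\infty}\lesssim e^{-M}$. For all cells $I$ and $1/2\le a\le1$,
\[
\E Z_I^a\lesssim\delta_I^{1/4}M^{-a}|I|^{\zeta a(1-a)/2}.
\]
\item[(b)] If $\xi=z_k^D$ with $k\in B_0$ and $1\le D\le|B_0|$, then
$\E\big[e^{-h(\xi)}\int_{\mathbb X} W(y)|y-\xi|^{-\zeta}dy\big]\lesssim M^\zeta D^{-\zeta/2}$.
\item[(c)] $\E e^{n_k}\lesssim1$. With probability $1-O(1/M)$, each $I_k$ contains at most $\log^2M$ particles, and so does $\mathbb R\setminus[-1,1]$.
\end{enumerate}
\end{lemma}
\noindent\textit{Proof}: see Appendix~\ref{app:moments}.

\section{Bounds on the Overlap}\label{sec:bounds}

The lower bounds rest on the following lemma. Its proof combines size-biasing \citep{LPP} with fractional moments \citep{KP}.

\begin{lemma}\label{lem:large}
Take either field. Fix $a>0$, and put $v=\zeta a^2/2$ and $T=\sum_{k\in B}e^{aH_1(k)}$.
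\begin{enumerate}
\item[(a)] If $v<1$ and $L\asymp D$, then $\E\min(1,T/\E T)\gtrsim1$.
\item[(b)] If $v\ge1$ and $L\le D^v$, then for each $\varepsilon>0$ and all large $D$,
\[
\Prob\Big(\max_{k\in B}H_1(k)\ge(\zeta a-\varepsilon)\log D\Big)\ge LD^{-v-\varepsilon}.
\]
\end{enumerate}
\end{lemma}
\noindent\textit{Proof}: see Appendix~\ref{app:large}.

\medskip
For the upper bounds, write $X^{(i)}$ for $X\in\mathbb R^{M+1}$ with its $i$th coordinate removed. If $A\subset\mathbb X^M$ is symmetric, exchangeability gives
\begin{equation}\label{eq:dual}
\cC_M^*\le p_M(A^c)+\sup_X\frac{\#\{i:X^{(i)}\in A\}}{M+1}.
\end{equation}
We thus need a set of typical configurations that no $X$ can enter through many different deletions. Fix the dyadic partition into blocks and a large constant $C_0$. Define the \emph{rank} of $k$ by
\[
\cR(k)=\#\big\{k'\text{ in the block of }k:\ h(z_{k'})+\zeta\log(1+|k-k'|)\le h(z_k)+C_0\big\}.
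\]
Roughly, this counts the cells whose potential would lie below that of $I_k$ after a particle is added to $I_k$.

\begin{lemma}\label{lem:rank}
Fix $0<b\le\min(1/2,2/\zeta)$ and put $a=1-b$. Uniformly in $k$,
\[
\E\,\cR(k)^{a/b}\lesssim\big(M^{1-\zeta b/2}\log^2M\big)^{a/b}.
\]
\end{lemma}
\noindent\textit{Proof}: see Appendix~\ref{app:rank}.

\subsection{Consecutive priors: proof of Theorem~\ref{thm:next}}

Since $N(z_k)\asymp1$, we have $\ell_k\omega(z_k)e^{m(z_k)}\asymp\ell^{\zeta/2}M^{\zeta/2-1}$. Lemmas~\ref{lem:line}(b) and~\ref{lem:moments}(a) then give, for the free field on any block and every $\zeta>0$,
\begin{equation}\label{eq:Zlow}
Z\gtrsim M^{-1}D^{-\zeta/2}\sum_{k\in B}e^{H_1(k)}.
\end{equation}
The central block has $L\asymp D\asymp M$. At a soft edge there are blocks with $D\asymp M^\tau$ and $L\asymp M^{3\tau-2}$ for every $\tau\in[2/3,1]$. Let $\tau$ range over this interval in the Hermite and Laguerre cases, and let $\tau=1$ in the Jacobi case. Put
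\[
a_\tau=\frac12+\frac1{\zeta\tau},\qquad\psi(\tau)=\frac{(\zeta\tau+2)^2}{8\zeta\tau}+2-3\tau .
\]
For $a=a_\tau$ we have $v\ge(\zeta+2)^2/(8\zeta)\ge1$, $D^{\zeta a}\asymp MD^{\zeta/2}$ and $LD^{-v}\asymp M^{-\psi(\tau)}$. By \eqref{eq:Zlow}, $Z\gtrsim D^{-\varepsilon}$ on the event of Lemma~\ref{lem:large}(b). Hence $\cC_M\ge M^{-\psi(\tau)-o(1)}$.

Conversely, $\min(1,Z)\le Z_{I_\infty}+\sum_IZ_I^{a_I}$ for any $a_I\in[1/2,1]$, and we apply Lemma~\ref{lem:moments}(a). Cells whose nearest edge is hard have length $O(1/M)$, so with $a=a_1$ they contribute $O(M^{-\psi(1)})$. A block at a soft edge contributes at most a constant times
\[
M^{3\tau-2-a-\zeta\tau a(1-a)/2}.
\]
If $\zeta\ge3$, take $a=a_\tau\le1$, which gives $M^{-\psi(\tau)}$. If $2\le\zeta<3$, take $a=a_1$. The exponent then increases with $\tau$, so it is at most $-\psi(1)$. The outer cells together obey the bound for $\tau=2/3$, because their $\delta_I^{1/4}$ are summable. There are $O(\log M)$ blocks, so $\kappa=\min_\tau\psi(\tau)$.

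Finally, $\psi(1)=(\zeta-2)^2/(8\zeta)$, and $\psi$ is convex with $\psi'(\tau)=\zeta/8-3-1/(2\zeta\tau^2)$. Its minimum on $[2/3,1]$ is at $1$ if $\zeta^2-24\zeta\le4$, at $2/3$ if $\zeta^2-24\zeta\ge9$, and at the zero of $\psi'$ otherwise. These are the three stated regimes. \qed

\subsection{Arbitrary extensions: proof of Theorem~\ref{thm:main}}

\paragraph{Upper bound for $\zeta>2$}
Take $b=\min(1/2-1/\zeta,\,2/\zeta)$ and $a=1-b$, so that $\kappa^*=b(\zeta a/2-1)$. Let $A$ consist of the configurations that satisfy the bounds on counts in Lemma~\ref{lem:moments}(c) and have $\cR(k)\le M^{1-\kappa^*}$ for all $k$. By Lemma~\ref{lem:rank} and Markov's inequality,
\[
p_M(A^c)\le O(1/M)+M^{1+(\kappa^*-\zeta b/2)a/b+o(1)}=M^{-\kappa^*+o(1)}.
\]
Fix $X$ such that $\mathcal I=\{i:X^{(i)}\in A\}$ is not empty. Then $X$ has at most $1+\log^2M$ points in each $I_k$, and at most as many outside $[-1,1]$. Let $h_X(z)=\zeta(\sum_{j\le M+1}\log|z-X_j|-MU(z))$.

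In a given block, consider the cells containing some $X_i$ with $i\in\mathcal I$. If there are any, choose the one, $I_k\ni X_i$, for which $h_X(z_k)$ is largest. The potential of $X^{(i)}$ is $h(z)=h_X(z)-\zeta\log|z-X_i|$, and
\[
|z_{k'}-X_i|\gtrsim(1+|k-k'|)\,|z_k-X_i|
\]
throughout the block. If $C_0$ is large, every cell under consideration is therefore counted by the rank $\cR(k)$ of $X^{(i)}$. Since $X^{(i)}\in A$, there are at most $M^{1-\kappa^*}$ of them. Summing over blocks gives $|\mathcal I|\lesssim M^{1-\kappa^*}\log^3M$, and \eqref{eq:dual} yields $\cC_M^*\le M^{-\kappa^*+o(1)}$.

\paragraph{Lower bound for $\zeta\ge2$}
For $\zeta\le6$ use Theorem~\ref{thm:next}. For $\zeta>6$ take the anchored field on $B_0$ with $D=\lceil M^{4/(\zeta-2)}\rceil$. Let $q$ be the average of the laws \eqref{eq:anchor} over its $\asymp M/D$ anchors. The density of $q_\xi^\downarrow$ with respect to $p_M$ is the variable in Lemma~\ref{lem:moments}(b) divided by its mean. If $\xi=\xi(k)$, that lemma and Lemma~\ref{lem:line}(b) bound this density below by a constant times
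\[
\frac{M^{-1}(D/M)^{-\zeta}e^{H_1(k)}}{M^\zeta D^{-\zeta/2}}=M^{-1}D^{-\zeta/2}e^{H_1(k)}.
\]
Consequently
\[
\frac{dq^\downarrow}{dp_M}\gtrsim M^{-2}D^{1-\zeta/2}\max_ke^{H_1(k)}\asymp D^{-(\zeta-2)}\max_ke^{H_1(k)}.
\]
Apply Lemma~\ref{lem:large}(b) with $a=1-2/\zeta$. Here $v=(\zeta-2)^2/(2\zeta)>1$ and $D^v\asymp M^{2-4/\zeta}$, which exceeds $L$. We obtain $\cO(p_M,q^\downarrow)\ge M^{-1+4/\zeta-o(1)}$.

\paragraph{The critical case $\zeta=2$}
It remains to show that $\cC_M^*\to0$. Fix a small $\delta>0$ and an integer $n$. Let $B=\{k:\delta M\le k\le(1-\delta)M\}$ and $u=(\log M)^{1/4}$. For $1\le s\le n$, let $\xi_s(k)$ be the anchors on $B$ for $D=\lceil M^{1-s/n}\rceil$. There are $\asymp M^{s/n}$ of them, and $\E e^{h(\xi_s(k))}\asymp M^{s/n}$. With probability tending to one, therefore,
\begin{equation}\label{eq:barrier}
h(\xi_s(k))\le(2s/n)\log M+u\quad\text{for all }s\le n,\ k\in B.
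\end{equation}
Call $I_k$ \emph{low} if $k\in B$ and $h(\xi_s(k))\le2u$ for all $s$. Apply Lemma~\ref{lem:gauss} with $t_s=O((\log M)^{-1/2})$. It shows that $(h(\xi_s(k))/\sqrt{(2/n)\log M})_{s\le n}$ converges in law to a standard Gaussian random walk, uniformly in $k$. So the probability that $I_k$ is low tends to the probability that this walk stays negative for $n$ steps, which vanishes as $n\to\infty$. By Cauchy--Schwarz and Lemma~\ref{lem:moments}(c), we can choose $n$ so that the expected number of particles in low cells is at most $\delta^2M$ for large $M$.

Let $A$ be the event that \eqref{eq:barrier} holds, that at most $\delta M$ particles lie in low cells, and that the empirical distribution function is uniformly within $\delta$ of that of $\mu$. Then $p_M(A^c)\le\delta+o(1)$. Suppose $X^{(i)},X^{(j)}\in A$, with potentials $h^{(i)},h^{(j)}$. If $X_j\in I_k$ with $k\in B$, and $|X_i-X_j|\ge1/\log M$, then at $\xi=\xi_s(k)$
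\[
h^{(i)}(\xi)=h^{(j)}(\xi)+2\log|\xi-X_j|-2\log|\xi-X_i|\le u+O(\log\log M)\le2u.
\]
So $I_k$ is low for $X^{(i)}$. For fixed $i$ there are at most $\delta M$ such $j$. At most $6\delta M+o(M)$ other points lie outside the cells of $B$ or within $1/\log M$ of $X_i$. By \eqref{eq:dual}, $\limsup\cC_M^*\le8\delta$.

\paragraph{The case $\zeta<2$}
Take the free field on $B_0$ and $a=1$. Then \eqref{eq:Zlow} reads $Z\gtrsim T/\E T$, and Lemma~\ref{lem:large}(a) gives $\cC_M\gtrsim1$.

For the last inequality, note that $S_M=\sum_ix_i-\E\sum_i x_i$ converges in law to $\mathcal N(0,1/(2\zeta))$. It has exactly this law in the Hermite case. In the Laguerre case, $\sum_i\theta_i$ is Gamma with rate $\zeta/2$ and shape $\sim\zeta M^2/2$, by homogeneity. In the Jacobi case, integration by parts along $\sum_i(1-x_i^2)\partial_i$ gives the Stein identity
\[
\big(\zeta(M-1)+2+\alpha_++\alpha_-\big)\,\E[S_Mf(S_M)]=\E\Big[f'(S_M)\sum_i(1-x_i^2)\Big],
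\]
and $M^{-1}\sum_i(1-x_i^2)\to1/2$ in $L^1$.

Suppose that $\cO(p_M,q_M^\downarrow)\to1$ along a subsequence. Let $X\sim q_M$, let $i$ be an independent uniform index, and put $S'=S_M(X^{(i)})+X_i$, which depends on $X$ alone. Given $X$, the law of $X_i$ is the empirical measure of $X$, and this tends to $\mu$ in probability. Hence $(S',X_i)$ is tight and asymptotically independent, while $S'-X_i$ is asymptotically normal. By the theorem of \citet{Cramer}, independent summands of a normal variable are normal or constant. The law $\mu$ is neither, a contradiction. \qed

\section{Birth-and-Death Moves}\label{sec:bd}

\citet{CWD} update the number of components with the birth-and-death moves of \citet{GM}. Our bounds limit all moves of this kind when the target is the prior. Consider a stationary Markov chain on unordered configurations with law $\sum_M\pi(M)p_M$, where $\pi(M)>0$. A \emph{death} removes one location and leaves the others in place. Let $d_M$ be the probability that a given step is a death from $M+1$ to $M$ locations, divided by $\max\{\pi(M),\pi(M+1)\}$.

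\begin{corollary}\label{cor}
\begin{enumerate}
\item[(i)] If the location proposed for removal is chosen uniformly, then $d_M\le\cC_M$, whatever the birth proposal and the acceptance rule.
\item[(ii)] If $\zeta>8$, then $d_M\le M^{-\min(\zeta/8-1,\,\zeta/12)+o(1)}$, however the location is chosen. Under any coupling of $p_M$ and $p_{M+1}$, the same bound holds for the probability that the smaller configuration is contained in the larger.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $A$ be symmetric. A death ending outside $A$ has probability at most $\pi(M)p_M(A^c)$. One ending in $A$ has probability at most $\pi(M+1)p_{M+1}^\downarrow(A)$ in case (i), and at most $M+1$ times this in general. For (i) take $A=\{Z\le1\}$. For (ii) take $A=\{(M+1)Z\le1\}$. Lemma~\ref{lem:moments}(a) with $a=1/2$ gives
\[
d_M\le\E\min(1,(M+1)Z)\lesssim Me^{-M}+\sum_I\delta_I^{1/4}|I|^{\zeta/8}\lesssim\big(M^{1-\zeta/8}+M^{-\zeta/12}\big)\log M.
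\]
The argument for couplings is the same, without the factors $\pi$.
\end{proof}

\subsection{Examples}
Table~\ref{tab} lists some exponents. The case $\zeta=2$ shows the role of exchangeability. There $p_M$ and $p_{M+1}$ are determinantal processes with ordered kernels, so they can be coupled with one configuration inside the other \citep{Gold}. Nevertheless $\cC_M^*\to0$: no law on $M+1$ locations returns anything close to $p_M$ after a \emph{uniform} deletion.

\begin{table}[ht]
\centering
\caption{Decay exponents of the overlap.}\label{tab}
\begin{tabular}{l|ccccc}
$\zeta$&4&6&8&12&36\\\hline
Best extension&$1/8$&$1/3$&$1/2$&$2/3$&$8/9$\\
Next Jacobi prior&$1/8$&$1/3$&$9/16$&$25/24$&$289/72$\\
Next Hermite or Laguerre prior&$1/8$&$1/3$&$9/16$&$25/24$&$169/48$
\end{tabular}
\end{table}

\section{Discussion}\label{sec:disc}

The molecular chaos of Coulomb priors cannot be strengthened to asymptotic consistency in total variation for any fixed $\zeta>0$, even if the prior with one more component is redesigned freely. From $\zeta=2$ onwards, the marginal of every such redesign is asymptotically singular to $p_M$, and Theorem~\ref{thm:main} gives the best possible exponent.

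The results are asymptotic in $M$ and concern the prior. They do not describe a posterior concentrated on a few components, and they do not cover the regime in which $\alpha_\pm$ grow with $M$, which is that of the large deviation theorem of \citet{CWD}. We have not determined whether $\cC_M^*$ converges for $\zeta<2$, its rate of decay at $\zeta=2$, or whether the value $8$ in Corollary~\ref{cor}(ii) is sharp.

\appendix
\section{Proofs}\label{app}

Write $\eta=\im z$. The function $J=z-R=\pi^{-1}\int_{-1}^1\sqrt{1-x^2}\,(z-x)^{-1}dx$ maps the complement of $[-1,1]$ in the Riemann sphere onto the unit disc. It satisfies
\[
z=\tfrac12(J+1/J),\qquad \partial_zJ=-J/R,\qquad|1\mp J|^2=2|J||z\mp1|.
\]
For $\eta>0$ we have $0<-\im J=\im R-\eta\le\min(1,|R|)$ and $2\eta=|\im J|(|J|^{-2}-1)$. On bounded parts of $\Omega_1$ the integral formula also gives $-\im J\gtrsim|R|$, so that there
\begin{equation}\label{eq:J}
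|J|\asymp1,\qquad|\im J|\asymp|R|,\qquad1-|J|\asymp\eta/|R|\lesssim|R|.
\end{equation}
For a second point $z_*$, with $J_*=J(z_*)$, put $K(z,z_*)=-\log|(1-JJ_*)(1-J\bar J_*)|$. On bounded parts of $\Omega_1$,
\begin{equation}\label{eq:K}
K(z,z_*)=-\log|z-\bar z_*|+O(1).
\end{equation}
Indeed, $|z-\bar z_*|\asymp|J-\bar J_*||1-J\bar J_*|$. Moreover $|J-\bar J_*|$ and $|J-1/J_*|$ are both at least $|\im J_*|$, and by \eqref{eq:J} they differ by $O(|\im J_*|)$. Hence they are comparable.

\subsection{Proof of Lemma~\ref{lem:gauss}}\label{app:gauss}

Define the \emph{height} $r(z)=\eta/\min(1,|R|)$. It increases strictly along vertical lines. Since $\eta<|R|$, we have $r\ge1$ exactly when $\eta\ge1$, and then $r=\eta$. Where $|R|<1$, one of $|z\pm1|^2$ is at least $1+\eta^2\ge2\eta^2$, so on every vertical line
\begin{equation}\label{eq:height}
d\log r/d\log\eta\ge1/4 .
\end{equation}
Let $r_j$ be the initial height of $z_j$. For $\rho\ge\min_jr_j$, move each $z_j$ vertically to height $\max(r_j,\rho)$. We keep the name $z_j$ for the moved point and differentiate the Laplace transform in $\rho$. In $N=M(\eta/|R|)(|R|^2/|\sigma|)$ both factors are nondecreasing along vertical lines. Hence $N(z_j)\gtrsim1$ throughout, and
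\begin{equation}\label{eq:N}
N(z_j)\gtrsim\rho/r_j\quad\text{if }r_j\le\rho\le1 .
\end{equation}
Let $\E_t$ denote expectation under $p_M$ tilted by $\exp\sum_jt_jh(z_j)$.

\paragraph{Step 1: the loop equation}
Let $\nu=\sum_i\delta_{x_i}-M\mu$. For $z\in\Omega_3$ put
\[
\Delta(z)=\int\frac{d\nu(x)}{z-x},\qquad Y=\sigma(z)\Delta,\qquad\varphi_z(x)=\frac{\sigma(x)}{z-x},\qquad\lambda(z)=\sum_i\frac{\sigma(x_i)}{|z-x_i|^2},
\]
and $S=\Delta+MG=\sum_i(z-x_i)^{-1}$. Since $\deg\sigma\le2$ and $\nu$ has mass zero,
\begin{equation}\label{eq:phi}
\int\varphi_z\,d\mu=J,\qquad\int\varphi_z\,d\nu=Y(z)-\frac{\sigma''}2\int x\,d\nu .
\end{equation}
Integrate by parts along $\sum_i\varphi_z(x_i)\partial_i$. There are no boundary terms, because $\sigma\omega$ vanishes at hard edges. For smooth bounded $F$ with bounded derivatives we get
\begin{equation}\label{eq:loop}
\E_t\Big[F\Big(\frac\zeta2\Delta(Y-2MR)+\mathcal E+\mathcal T\Big)+\sum_i\varphi_z(x_i)\partial_iF\Big]=0,
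\end{equation}
where $\mathcal E=\sum_ie_z(x_i)$, $\mathcal T=\sum_if_z(x_i)$ and
\[
e_z=\Big(1-\frac\zeta2\Big)\varphi_z'+\varphi_z\frac{\omega'}\omega,\qquad
f_z(x)=\frac\zeta2\varphi_z(x)\sum_lt_l\Big(\frac1{x-z_l}+\frac1{x-\bar z_l}\Big).
\]
To obtain the first term, use
\[
\frac{\varphi_z(x)-\varphi_z(y)}{x-y}=\frac{\sigma(z)}{(z-x)(z-y)}-\frac{\sigma''}2,\qquad\sigma(V'^2-g^2)=2(\sigma V')'-\frac{\sigma''}2 .
\]
They show that the interaction, with its diagonal included, and the potential together contribute $\frac\zeta2\sigma[(S-MV')^2-M^2g^2]=\frac\zeta2\Delta(Y-2MR)$. Note also that
\begin{equation}\label{eq:e}
e_z(x)=\Big(1-\frac\zeta2\Big)\frac{\sigma(x)}{(z-x)^2}+\frac{P(x)}{z-x},
\end{equation}
with $P$ affine and bounded on $\mathbb X$.

\paragraph{Step 2: deterministic bounds}
Put $Q=|Y|+M|R|$. We claim that on $\Omega_3$
\begin{equation}\label{eq:det}
|Y-2MR|\gtrsim Q,\qquad\lambda+|\mathcal E|\lesssim\frac{|Y|}\eta+\frac Mr\lesssim\frac Q{\eta(1+\eta)} .
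\end{equation}
For $|z|\ge2$ we have $\eta\asymp|z|\asymp|R|$ and $|Y|\lesssim M$. In the Jacobi case this uses that $\nu$ has mass zero and support in $[-1,1]$. The last inequality follows, being immediate for $|z|\le2$, and so does the first for large $|z|$.

On bounded parts of $\Omega_3$ we have $-\im g\gtrsim|g|$, as one sees from the arguments of $z\pm1$. Now $(Y-2MR)/\sigma=(S-MV')+Mg$ and $\im(S-MV')\le0$. Hence $|Y-2MR|\gtrsim M|R|$, which implies the first inequality.

Taking imaginary parts in \eqref{eq:phi} gives $\eta\lambda=-\im Y-M\im J$, so $\lambda\le|Y|/\eta+M/r$. By \eqref{eq:e} it remains to bound $\sum_iP(x_i)/(z-x_i)$. For $|z|\ge2$ this is $O(M/r)$. For $|z|\le2$ it is $O(|S|+M)=O(Q/|\sigma|+M)$, which suffices because $|\sigma|\gtrsim\eta$ and $r\asymp\eta/|R|<1$ there.

\paragraph{Step 3: a local law under the tilt}
Take $F=\bar\Delta/(Y-2MR)$ in \eqref{eq:loop}. By \eqref{eq:det}, $|F|\lesssim|\Delta|/Q$ and $|\partial_iF|\lesssim Q^{-1}|z-x_i|^{-2}$. By Cauchy--Schwarz, $|\mathcal T|^2\lesssim\lambda(z)\sum_l\lambda(z_l)$. Therefore
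\[
\E_t|\Delta|^2\lesssim\E_t\frac{|\Delta|(|\mathcal E|+|\mathcal T|)}Q+\E_t\frac\lambda{\eta Q}.
\]
Absorb $|\Delta|$ into the left side, and use \eqref{eq:det} and $Q\ge M|R|$. With $\Lambda=\max_l\E_t\lambda(z_l)<\infty$, this gives
\[
\E_t|\Delta(z)|^2\lesssim\frac{1+\Lambda r/M}{\eta^2(1+\eta)} .
\]
On bounded sets $|\sigma|/\eta^2\asymp M/(rN)$. Thus
\begin{equation}\label{eq:Y}
\frac{\E_t|Y|}\eta\lesssim\frac M{rN}\sqrt{1+\frac{\Lambda r}M}\quad(|z|\le4),\qquad\frac{|Y|}\eta\lesssim\frac Mr\quad(|z|\ge2).
\end{equation}
Apply \eqref{eq:det} and \eqref{eq:Y} at the points $z_l$, whose heights are at least $\rho$. We get $\Lambda\rho/M\lesssim\sqrt{1+\Lambda\rho/M}$. Hence $\Lambda\lesssim M/\rho$ and
\begin{equation}\label{eq:local}
\E_t|\Delta(z)|^2\lesssim\frac{1+r(z)/\rho}{\eta^2(1+\eta)},\qquad z\in\Omega_3 .
\end{equation}

\paragraph{Step 4: the mean at a lowest point}
Let $\rho\le1$, and let $z=z_j$ have height $\rho$. With $F=1$, \eqref{eq:loop} becomes
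\begin{equation}\label{eq:mean}
\zeta MR\,\E_t\Delta=M\int(e_z+f_z)\,d\mu+\E_t\int(e_z+f_z)\,d\nu+\frac\zeta2\sigma\E_t\Delta^2 .
\end{equation}
We have $\varphi_z(x)/(x-z_*)=(\varphi_z(x)-\varphi_{z_*}(x))/(z-z_*)$, and so
\[
\int\frac{\varphi_z(x)}{x-z_*}\,d\mu=\frac{J-J_*}{z-z_*}=-2R\,\partial_z\log(1-JJ_*).
\]
This holds also for $z_*=J_*=\pm1$, which handles $\omega'/\omega$. Further, $\int\varphi_z'\,d\mu=J/R+\sigma'G-\sigma''$, which equals $J/R$, $1/R$ and $-J/R$ in the three families. Put $\epsilon_\pm=1$ at a soft edge and $\epsilon_\pm=-1$ at a hard edge, and let $c_\pm=(1-\zeta/2)\epsilon_\pm-2\alpha_\pm$. Then $\int(e_z+f_z)\,d\mu=R\Psi'(z)$, where
\[
\Psi(z)=\sum_\pm c_\pm\log(1\mp J)-\zeta\sum_lt_l\log\big[(1-JJ(z_l))(1-J\overline{J(z_l)})\big]
\]
and the $z_l$ are held fixed in the derivative.

By \eqref{eq:phi} and \eqref{eq:e}, $\int(e_z+f_z)\,d\nu$ is a linear combination, with bounded coefficients, of
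\[
Y'(z),\qquad\Delta(z),\qquad\frac{Y(z)-Y(z_l)}{z-z_l},\qquad\frac{Y(z)-\overline{Y(z_l)}}{z-\bar z_l}.
\]
Let $\beta_l$ be the supremum of $\E_t|Y|/\im z_l$ over the disc of radius $\frac12\im z_l$ about $z_l$. This disc lies in $\Omega_3$, and $r$ and $N$ vary on it by bounded factors. Each of the four terms has mean $O(\beta_j+\beta_l)$. For the first, and for the third when $|z-z_l|\le\eta/4$, this is Cauchy's estimate. For the second use $|\sigma|\gtrsim\eta$. In the other cases the denominator is at least a constant times $\max(\eta,\im z_l)$.

By \eqref{eq:Y} and \eqref{eq:N},
\[
\beta_l\lesssim\frac M\rho\min\Big(\sqrt{\rho/r_l},\ r_l/\rho\Big).
\]
By \eqref{eq:local}, the last term of \eqref{eq:mean} is $O(M/(\rho N(z_j)))$, which obeys the same bound with $l=j$. Since $\rho|R|\ge\eta$, we conclude that
\begin{equation}\label{eq:err}
|\zeta\E_t\Delta(z_j)-\Psi'(z_j)|\lesssim\frac1{\im z_j}\sum_l\min\Big(\sqrt{\rho/r_l},\ r_l/\rho\Big).
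\end{equation}

\paragraph{Step 5: integration}
Let $\tilde m=\sum_\pm c_\pm\log|1\mp J|$, and put
\[
\Phi=\log\E\exp\sum_jt_jh(z_j),\qquad\Phi_0=\sum_jt_j\tilde m(z_j)+\frac\zeta2\sum_{j,l}t_jt_lK(z_j,z_l).
\]
Their derivatives in $\im z_j$ are $t_j\re(\ii\zeta\E_t\Delta(z_j))$ and $t_j\re(\ii\Psi'(z_j))$. Only points of height $\rho$ move. By \eqref{eq:err} and \eqref{eq:height}, the change in $\Phi-\Phi_0$ while $\rho\le1$ is at most a constant times
\[
\sum_j|t_j|\sum_l\int_0^\infty\min\Big(\sqrt{\rho/r_l},\ r_l/\rho\Big)\frac{d\rho}\rho\lesssim\sum_j|t_j| .
\]
When $\rho\ge1$, all $|J(z_j)|$ stay away from $1$, so $\Phi_0=O(\sum|t_j|)$. Also $|d\Phi/d\rho|\lesssim\rho^{-3/2}\sum|t_j|$ by \eqref{eq:local}, and $\Phi\to0$ as $\rho\to\infty$ by dominated convergence. Hence $\Phi=\Phi_0+O(\sum|t_j|)$ at the original points. There $\tilde m=m+O(1)$, and \eqref{eq:K} completes the proof. \qed

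\subsection{Proof of Lemma~\ref{lem:line}}\label{app:line}

(a) Let $z=y+\ii\eta_I$. Then $|y-x_i|\le|z-x_i|$ and $\re V(z)\le V(y)$. Also $U(z)=\re V(z)+c_V+\re\int_{y'}^zg$ for any $y'\in[-1,1]$. Therefore
\[
W(y)\le\omega(y)e^{h(z)}\exp\Big(\zeta M\re\int_{y'}^zg\Big).
\]
For $I=I_k$ take $y'=y$. The exponent is then $O(N(z))=O(1)$.

For the $j$th outer cell at $+1$ take $y'=1$. Integrate along the ray $1+te^{\ii\pi/4}$ until its real part is $y$, and then vertically. On the ray, $\arg(-g)=\frac12(\pi/4\pm\arg(z+1))$, which for bounded $t$ lies in a compact subset of $[0,\pi/4)$. So $-\re(ge^{\ii\pi/4})\gtrsim\sqrt t$, and the ray contributes at most $-c'(j-1)^{3/2}$ to the exponent, with $c'>0$. The vertical part has length at most $M^{-2/3}$ and contributes $O(\sqrt j)$. The Hermite edge $-1$ follows by symmetry.

Finally, $|y-x|\le|y+\ii||x-\ii|$ gives $W(y)\le\omega(y)e^{h(\ii)}e^{\zeta M(\log|y+\ii|-V(y)+O(1))}$. This proves the bound on $I_\infty$ if the outer cells extend far enough.

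(b) As a function of $J$, the potential $h$ is $\zeta\sum_i\log|1-2x_iJ+J^2|$ plus a function that is harmonic in the disc and continuous on its closure. Hence
\[
u=h+\sum_\pm(2\alpha_\pm+1)\log|1\mp J|+\chi K(\cdot,\xi)
\]
is at most the Poisson integral of its boundary values. The terms $\log|1\mp J|$ equal their Poisson integrals, so the signs of their coefficients do not matter. By Jensen's inequality, with $J_k=J(z_k)$,
\[
\sum_{k\in B}(1-|J_k|^2)e^{u(J_k)}\le\frac1{2\pi}\int_0^{2\pi}e^{u(e^{\ii\phi})}\sum_{k\in B}\frac{(1-|J_k|^2)^2}{|e^{\ii\phi}-J_k|^2}\,d\phi .
\]
On the block all $|R(z_k)|$ are comparable to one number $R_B$, and $|1-J_kJ_{k'}|\lesssim R_B$. Thus $1-|J_k|\asymp\ell/R_B$ by \eqref{eq:J}, and
\[
|J_k-J_{k'}|\asymp|z_k-z_{k'}|/|1-J_kJ_{k'}|\gtrsim|k-k'|\ell/R_B .
\]
The inner sum is therefore bounded. On the circle, with $y=\cos\phi$, we have $e^u|d\phi|\asymp W(y)|y-\xi|^{-\chi}|dy|$. Inside, \eqref{eq:K} gives $e^{u(J_k)}\asymp R_B\,\omega(z_k)e^{h(z_k)}|z_k-\bar\xi|^{-\chi}$. \qed

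\subsection{Proof of Lemma~\ref{lem:moments}}\label{app:moments}

(a) Let $z_I$ have imaginary part $\eta_I$ and lie above the midpoint of $I$. Since $\alpha_\pm>-1$, we have $\int_I\omega\asymp|I|\omega(z_I)$. H\"older's inequality and Lemmas~\ref{lem:line}(a) and~\ref{lem:gauss} give
\begin{align*}
\E\Big(\int_IW\Big)^a&\le\big(\E e^{ah(z_I)}\big)^{1-a}\Big(\E\, e^{(a-1)h(z_I)}\int_IW\Big)^a\\
&\lesssim\big(\delta_I|I||g(z_I)|^{1-\zeta/2}\big)^a\eta_I^{-\zeta a^2/2}
\lesssim\delta_I^{1/4}M^{a(\zeta/2-1)}|I|^{\zeta a(1-a)/2}.
\end{align*}
The last step uses $|g(z_I)|\asymp1/(M|I|)$ and $\eta_I=|I|$ for the cells $I_k$. For the $j$th outer cell these relations hold up to powers of $j$, which $\delta_I^{a-1/4}$ absorbs. Summing with $a=1$, and using $\E e^{h(\ii)}\lesssim1$ for $I_\infty$, gives $\E\int W\lesssim M^{\zeta/2}$. Lemma~\ref{lem:line}(b) on $B_0$ gives the reverse bound.

(b) For $z=y+\ii\eta_I$ with $y\in I$, Lemma~\ref{lem:gauss} gives
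\[
\E e^{h(z)-h(\xi)}\asymp(D/M)^{-\zeta/2}|z-\bar\xi|^\zeta\,\E e^{h(z)}.
\]
Either $\eta_I\lesssim1/M$ or $|y-\xi|\gtrsim1$, so $|z-\bar\xi|\lesssim|y-\xi|$. Repeating the sum in (a) with $a=1$ gives the bound $(D/M)^{-\zeta/2}M^{\zeta/2}$. The set $I_\infty$ is handled in the same way with $z=\ii$.

(c) For admissible $z=y+\ii\eta$, let $n(z)$ count the particles within $\eta$ of $y$. Replacing $\eta$ by $2\eta$ increases every $\log|z-x_i|$, and increases those counted by $n(z)$ by a positive constant. It increases $MU$ by $O(N(z))$, because $|\im G|\le|g|$. So $n(z)\le C(h(z+\ii\eta)-h(z))+CN(z)$, and Lemma~\ref{lem:gauss} gives $\E e^{n(z)}\lesssim e^{CN(z)}$. This proves the claims about the $I_k$.

Under $p_{M+1}$ the expected number of particles in a set $I$ is $(M+1)\E Z_I$. By (a), the probability that one lies further than $M^{-2/3}\log M$ from $[-1,1]$ is $O(1/M)$. Apply this with $M-1$ in place of $M$. Passing to the coordinate for $M$ moves no particle away from $[-1,1]$. Hence, under $p_M$, all particles are within $\eta=2M^{-2/3}\log M$ of $[-1,1]$ with probability $1-O(1/M)$. At a soft edge $N(\pm1+\ii\eta)\asymp(\log M)^{3/2}$, and the bound on $n(z)$ finishes the proof. \qed

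\subsection{Proof of Lemma~\ref{lem:large}}\label{app:large}

By \eqref{eq:field}, $\E T\asymp LD^v$. The law $\Prob^*=(T/\E T)\Prob$ is a mixture of the laws $\Prob_k$ obtained by tilting with $e^{aH_1(k)}$. Fix $k$. For $d=1,2,4,\ldots\le\min(L,D)$ put
\[
\Sigma_d=\sum_{d\le|k'-k|<2d}e^{a(H_1(k')-H_d(k))},\qquad\Sigma_\infty=\sum_{|k'-k|>D}e^{aH_1(k')},
\]
where $k'\in B$ and the term $k'=k$ is added to $\Sigma_1$. Then $T\le\sum_de^{aH_d(k)}\Sigma_d+\Sigma_\infty$. By \eqref{eq:field},
\begin{equation}\label{eq:spine}
\E_k\Sigma_d\lesssim d^{1+v},\qquad\E_k\Sigma_\infty\lesssim LD^v,\qquad\E_ke^{taH_d(k)}\asymp(D/d)^{v(2t+t^2)}.
\end{equation}
For fixed $0<\gamma\le1/2$, subadditivity and the inequalities of Cauchy--Schwarz and Jensen give
\[
\E_kT^\gamma\lesssim\sum_d\Big[(D/d)^{2v(1+\gamma)}d^{1+v}\Big]^\gamma+(LD^v)^\gamma .
\]

(a) Choose $\gamma$ with $2v(1+\gamma)<1+v$. The sum is geometric, and $\E^*T^\gamma\lesssim(\E T)^\gamma$. So $\Prob^*(T\le C\E T)\ge1/2$ for some $C\ge1$, and $\E\min(1,T/\E T)\ge1/(2C)$.

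(b) Now $\E^*T^\gamma\lesssim D^{2v(1+\gamma)\gamma}$, so $T\le D^{2v(1+2\gamma)}$ with $\Prob^*$-probability tending to one. The last estimate in \eqref{eq:spine}, with $d=1$ and small negative $t$, shows that $H_1(k)\ge(\zeta a-\varepsilon)\log D$ with $\Prob_k$-probability tending to one, uniformly in $k$. Undoing the tilt, the probability in question is at least
\[
\tfrac12\,\E T\cdot D^{-2v(1+2\gamma)}\asymp LD^{-v-4v\gamma}.
\]
Take $4v\gamma<\varepsilon$. \qed

\subsection{Proof of Lemma~\ref{lem:rank}}\label{app:rank}

For dyadic $d\le L$, let $\cR_d$ be the part of $\cR(k)$ coming from $d\le|k'-k|<2d$. Put $F_{k'}=h(z_{k'})-h(z_k^d)$, and let $\Sigma=\sum e^{-bF_{k'}}$ over this range of $k'$. The definition of the rank gives $\cR_d\lesssim d^{-\zeta b}e^{bF_k}\Sigma$.

The integer $p=\lfloor1/b\rfloor$ satisfies $a/b\le p$. It also satisfies $\zeta b^2\le2/p$, because $b\le2/\zeta$. This is the condition responsible for the transition at $\zeta=6$. For $k_1,\dots,k_p$ in the range, put $u_{jl}=4d/(1+|k_j-k_l|)\ge1$. By \eqref{eq:field}, $\E e^{aF_k}\asymp d^{\zeta a^2/2}$ and
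\[
\E[e^{aF_k}\Sigma^p]\lesssim d^{\zeta a^2/2+p\zeta b^2/2}\sum_{k_1,\dots,k_p}\prod_{j<l}u_{jl}^{\zeta b^2}.
\]
The inequality of arithmetic and geometric means gives
\[
\prod_{j<l}u_{jl}^{\zeta b^2}\le\prod_j\Big(\prod_{l\ne j}u_{jl}\Big)^{1/p}\le\frac1p\sum_j\prod_{l\ne j}u_{jl}.
\]
For fixed $k_j$, the sum of $u_{jl}$ over $k_l$ is $O(d\log M)$. The multiple sum is therefore $O((d\log M)^p)$. Jensen's inequality under the law tilted by $e^{aF_k}$ now yields
\[
\E\,\cR_d^{a/b}\lesssim d^{-\zeta a}\,\E[e^{aF_k}\Sigma^{a/b}]
\lesssim d^{-\zeta a+\zeta a^2/2}\big(d^{1+\zeta b^2/2}\log M\big)^{a/b}
=\big(d^{1-\zeta b/2}\log M\big)^{a/b}.
\]
Since $a/b\ge1$ and $1-\zeta b/2\ge0$, Minkowski's inequality applied to $\cR(k)\le1+\sum_d\cR_d$ completes the proof. \qed

\begin{thebibliography}{99}

\bibitem[Arias-Castro et~al.(2008)]{ACHZ}
E.~Arias-Castro, E.~J. Cand\`es, H.~Helgason and O.~Zeitouni. Searching for a trail of evidence in a maze. \emph{Ann. Statist.}, 36, 2008.

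\bibitem[Bourgade et~al.(2022)]{BMP}
P.~Bourgade, K.~Mody and M.~Pain. Optimal local law and central limit theorem for $\beta$-ensembles. \emph{Comm. Math. Phys.}, 390, 2022.

\bibitem[Bourgade et~al.(2023)]{BLZ}
P.~Bourgade, P.~Lopatto and O.~Zeitouni. Optimal rigidity and maximum of the characteristic polynomial of Wigner matrices. arXiv:2312.13335, 2023.

\bibitem[Chhaibi and Najnudel(2018)]{CN}
R.~Chhaibi and J.~Najnudel. Rigidity of the Sine$_\beta$ process. \emph{Electron. Commun. Probab.}, 23, 2018.

\bibitem[Chhaibi et~al.(2026)]{CMNN}
R.~Chhaibi, P.-L. M\'eliot, J.~Najnudel and A.~Nikeghbali. Fisher--Hartwig asymptotics and critical moments for the circular beta ensemble. arXiv:2611.02205, 2026.

\bibitem[Cram\'er(1936)]{Cramer}
H.~Cram\'er. \"Uber eine Eigenschaft der normalen Verteilungsfunktion. \emph{Math. Z.}, 41, 1936.

\bibitem[Cremaschi et~al.(2023)]{CWD}
A.~Cremaschi, T.~M. Wertz and M.~De Iorio. Repulsion, chaos and equilibrium in mixture models. arXiv:2306.10669, 2023.

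\bibitem[Diaconis and Freedman(1980)]{DF}
P.~Diaconis and D.~Freedman. Finite exchangeable sequences. \emph{Ann. Probab.}, 8, 1980.

\bibitem[Duan(2026)]{Duan}
L.~Duan. Softball repulsive priors: tractable representation and infinite mixture. arXiv:2612.35899, 2026.

\bibitem[Geyer and M{\o}ller(1994)]{GM}
C.~J. Geyer and J.~M{\o}ller. Simulation procedures and likelihood inference for spatial point processes. \emph{Scand. J. Statist.}, 21, 1994.

\bibitem[Goldman(2010)]{Gold}
A.~Goldman. The Palm measure and the Voronoi tessellation for the Ginibre process. \emph{Ann. Appl. Probab.}, 20, 2010.

\bibitem[Johansson(1998)]{Joh}
K.~Johansson. On fluctuations of eigenvalues of random Hermitian matrices. \emph{Duke Math. J.}, 91, 1998.

\bibitem[Kahane and Peyri\`ere(1976)]{KP}
J.-P. Kahane and J.~Peyri\`ere. Sur certaines martingales de Benoit Mandelbrot. \emph{Adv. Math.}, 22, 1976.

\bibitem[Konstantopoulos and Yuan(2015)]{KY}
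T.~Konstantopoulos and L.~Yuan. On the extendibility of finitely exchangeable probability measures. arXiv:1501.06188, 2015.

\bibitem[Lambert and Najnudel(2024)]{LN}
G.~Lambert and J.~Najnudel. Subcritical multiplicative chaos and the characteristic polynomial of the C$\beta$E. arXiv preprint, 2024.

\bibitem[Lyons et~al.(1995)]{LPP}
R.~Lyons, R.~Pemantle and Y.~Peres. Conceptual proofs of $L\log L$ criteria for mean behavior of branching processes. \emph{Ann. Probab.}, 23, 1995.

\bibitem[Petralia et~al.(2012)]{PRD}
F.~Petralia, V.~Rao and D.~B. Dunson. Repulsive mixtures. \emph{Advances in Neural Information Processing Systems}, 25, 2012.

\bibitem[Quinlan et~al.(2021)]{QQP}
J.~J. Quinlan, F.~A. Quintana and G.~L. Page. On a class of repulsive mixture models. \emph{TEST}, 30, 2021.

\end{thebibliography}
\end{document}
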